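\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Limit Cycles as Artifacts in Learning\\ Damped Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector field fitted to sampled trajectories through a numerical integrator may oscillate forever although the observed system comes to rest. Lu and Tsai showed that the implicit midpoint rule never reverses the damping of a linear mode, and they recommended it as a default. This paper asks whether the rule can create a limit cycle from the data of a nonlinear system $\ddot q+\gamma\dot q+\nabla V(q)=0$ with $|\nabla^2V|\le\Omega^2$. It cannot, for any step size below the Nyquist limit $h\Omega=\pi$. The learned differential equation has a strict global Lyapunov function, in every dimension, for nonconvex $V$, and for every $\gamma>0$. The constant $\pi$ is sharp for the damped pendulum. Without friction, the learned Hamiltonian equals the true one after a global change of coordinates. The guarantee extends to friction matrices under a weighted Nyquist condition, and the weight cannot be dropped: for every sufficiently small step size, the midpoint rule learns a limit cycle from some system with three degrees of freedom, a uniformly convex potential, and positive definite friction.
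\end{abstract}

\section{Introduction}

A model of a mechanical device is often learned from snapshots of its motion and then used to predict whether the motion settles. The prediction is useful only if the learning procedure does not itself create oscillations.

Consider the system
\begin{equation}\label{eq:true}
\dot q=p,\qquad \dot p=-\nabla V(q)-\Gamma p,\qquad q,p\in\R^d,
\end{equation}
where $V$ is smooth with bounded Hessian and $\Gamma$ is a constant symmetric matrix. Write $x=(q,p)$, let $f$ be the right-hand side, and let $\phi_t$ be the flow. If $\Gamma$ is positive definite, the energy $H=\frac12|p|^2+V(q)$ decreases along every nonconstant solution, so there are no periodic orbits.

Suppose that the solutions are sampled with step $h$ and fitted with one step of the implicit midpoint rule per sample. We call $g$ a \emph{learned field} if it fits all such data exactly:
\begin{equation}\label{eq:fit}
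\phi_h(x)=x+h\,g\Big(\frac{x+\phi_h(x)}2\Big)\qquad\text{for all }x\in\R^{2d}.
\end{equation}
No structure is imposed on $g$. Since \eqref{eq:fit} leaves no error from noise, missing data or a restricted function class, any defect of the learned system
\begin{equation}\label{eq:learned}
\frac{dz}{ds}=g(z)
\end{equation}
is due to the integrator.

Lu and Tsai \cite{LT} showed that a damped linear mode is learned as a damped mode by the midpoint rule, whereas several other integrators may learn a growing one. They take \eqref{eq:true} as their nonlinear model problem and examine it through the eigenvalues of Jacobians at individual points. Such eigenvalues do not decide whether \eqref{eq:learned} has periodic orbits, and in their Lotka--Volterra experiments the midpoint rule does produce apparent limit cycles. This raises two questions.
\begin{itemize}
\item[Q1] \emph{Can the midpoint rule itself create a limit cycle from the data of a damped mechanical system?}
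\item[Q2] \emph{If a small step prevents this, must the step shrink as the friction becomes weaker?}
\end{itemize}
The estimate $g=f+O(h^2)$ gives no answer when the friction is weaker than the $O(h^2)$ error. Contractivity gives none either, since \eqref{eq:true} may have many wells and saddles.

The results of this paper are the following. Let $\Omega_0^2=\sup_q|\nabla^2V(q)|$, where $|\cdot|$ is the Euclidean operator norm.
\begin{itemize}
\item For $\Gamma=\gamma I$, the answer to both questions is no. If $h\Omega_0<\pi$, the learned system has the true equilibria and a strict global Lyapunov function, for all $\gamma>0$ and all $d$ (Theorem~\ref{thm:main}). The same holds for any positive definite $\Gamma$ if $h\Omega_0\operatorname{cond}(\Gamma)^{1/4}<\pi$.
\item The constant $\pi$ is sharp. For any larger step, a weakly damped pendulum has no learned field (Proposition~\ref{prop:sharp}).
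\item For $\Gamma=0$ and $h\Omega_0<\pi$, the learned Hamiltonian is $H$ in different coordinates. With one degree of freedom, the whole phase portrait is recovered up to a diffeomorphism (Theorem~\ref{thm:cons}).
\item For strongly anisotropic friction, the answer to Q1 is yes, with $h\Omega_0$ arbitrarily small (Theorem~\ref{thm:cycle}). The cause is aliasing of a harmonic, which the stability region does not detect.
\end{itemize}

\subsection*{Related works}

\textbf{Integrators in learning.}
The linear theory is developed in \cite{LT,TY}. For nonlinear systems, inverse modified equations expand the learned field in powers of $h$ \cite{Zhu22,Zhu23}. For Hamiltonian data, the midpoint rule has an exact target, given by Poincar\'e's generating function \cite{DM,OO,Hu}. Those constructions are local or require a sufficiently small step. The function $E$ below reduces to that target when $\Gamma=0$. Other approaches build stability or linear damping into the model class \cite{KM,Gong}. Here the model class is unrestricted. We know of no earlier result that excludes periodic orbits of \eqref{eq:learned} at a fixed step, uniformly in the friction.

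\textbf{The forward problem.}
Geometric integration of weakly damped Hamiltonian systems is studied by backward error analysis in \cite{HL,MS}. Chartier, Faou and Murua \cite{CFM} proved that symplectic B-series methods are formally conjugate to energy-preserving ones. Theorem~\ref{thm:cons} is an exact global counterpart for the learning problem, and its proof uses Moser's homotopy method \cite{Moser}.

\textbf{Frequency-domain stability theory.}
Two ideas in Section~\ref{sec:damped} come from control theory: replacing a nonlinearity by quadratic constraints \cite{MR}, and constructing a storage function by minimizing over continuations \cite{Willems}. The new ingredient is the inequality of Lemma~\ref{lem:freq}, which is uniform in the friction and reaches the Nyquist limit.

\section{The field learned by the implicit midpoint rule}\label{sec:field}

This section constructs $g$, derives an energy identity for it, and shows that the step size restriction is necessary.

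Put $a=h/2$. For a function $u$ on $[-a,a]$, write
\[
\bar u=\frac{u(a)+u(-a)}2,\qquad \av u=\frac1h\int_{-a}^a u\,dt,\qquad \|u\|_2^2=\av{|u|^2},\qquad Du=\ddot u+\Gamma\dot u .
\]
A bar never denotes complex conjugation. An \emph{arc} is a solution $x(t)=(q(t),p(t))$ of \eqref{eq:true} on $[-a,a]$, and its \emph{midpoint} is $\bar x$. Condition \eqref{eq:fit} says that
\begin{equation}\label{eq:g}
g(\bar x)=\av{\dot x}=(\av p,\av{\dot p})\qquad\text{for every arc.}
\end{equation}

\begin{lemma}\label{lem:exist}
Let $\Gamma$ be symmetric and $h\Omega_0<\pi$. Every $z\in\R^{2d}$ is the midpoint of exactly one arc. The arc depends smoothly on $z$, and $z\mapsto q\in H^2(-a,a)$ is Lipschitz. Hence there is exactly one learned field, and it is smooth and globally Lipschitz.
\end{lemma}

\begin{proof}
Let $z=(Q,P)$ and write $q=Q+tP+r$. The midpoint condition is $\bar r=\bar{\dot r}=0$. Under these antiperiodic conditions $D$ is normal, with eigenvalues $-\nu^2+i\gamma\nu$, where $\nu$ is an odd multiple of $\pi/h$ and $\gamma$ is an eigenvalue of $\Gamma$. So $D^{-1}$ has norm at most $h^2/\pi^2$ on $L^2$, and it is bounded from $L^2$ to $H^2$. The equation for the arc,
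\begin{equation}\label{eq:fixed}
r=-D^{-1}\big(\nabla V(Q+tP+r)+\Gamma P\big),
\end{equation}
is therefore a fixed point problem for a contraction of $L^2$. This gives existence, uniqueness and Lipschitz dependence. In particular, $M=(\phi_a+\phi_{-a})/2$ is a smooth bijection with Lipschitz inverse, and hence a diffeomorphism.
\end{proof}

From now on, $(q,p)$ denotes the arc with midpoint $z$. Define
\[
E(z)=\av{V(q)-\tfrac12|p|^2}+\bar p\cdot\av p .
\]
A solution $z(s)$ of \eqref{eq:learned} determines a family of arcs $q(s,t)$. Thus there are two velocities: the true velocity $p=\partial_tq$ and the learned velocity $v=\partial_sq$. Dots always denote $\partial_t$. By \eqref{eq:g},
\begin{equation}\label{eq:adm}
\partial_s\bar p=\av{\dot p},\qquad \dot v=\partial_sp,\qquad \bar v=\av p .
\end{equation}
Differentiating $Dq=-\nabla V(q)$ in $t$ and in $s$ gives
\begin{equation}\label{eq:jacobi}
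Dp=-\nabla^2V(q)\,p,\qquad Dv=-\nabla^2V(q)\,v .
\end{equation}
The next lemma is the Lagrange--d'Alembert principle in midpoint coordinates.

\begin{lemma}\label{lem:energy}
Along \eqref{eq:learned}, $dE/ds=-\av{\Gamma p\cdot v}$. If $\Gamma=0$, then $g=J\nabla E$, where $J(u,w)=(w,-u)$.
\end{lemma}

\begin{proof}
For any variation through arcs, \eqref{eq:true} gives
\[
\delta\av{V-\tfrac12|p|^2}
=-\frac1h\big[p\cdot\delta q\big]_{-a}^a-\av{\Gamma p\cdot\delta q}
=-\bar p\cdot\delta\av p-\av{\dot p}\cdot\delta\bar q-\av{\Gamma p\cdot\delta q}.
\]
Hence $\delta E=\av p\cdot\delta\bar p-\av{\dot p}\cdot\delta\bar q-\av{\Gamma p\cdot\delta q}$. Both claims follow from \eqref{eq:g}.
\end{proof}

We use the following expansion twice. Suppose that a complex function $u\in H^1(-a,a)$ satisfies $i\xi\bar u=\av{\dot u}$ with $\xi$ real. Then $u(a)=e^{2ia\nu}u(-a)$, where $\nu=a^{-1}\arctan(a\xi)$. The functions $e^{i\nu_nt}$ with $\nu_n=\nu+n\pi/a$, $n\in\mathbb Z$, form an orthonormal basis. Integration by parts has no boundary term, so the coefficients $u_n=\av{ue^{-i\nu_nt}}$ satisfy
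\begin{equation}\label{eq:alias}
(\dot u)_n=i\nu_nu_n,\qquad\text{and}\qquad \tan(a\nu_n)=a\xi .
\end{equation}
The $\nu_n$ are the true frequencies that the midpoint rule would learn as $\xi$. Those with $\xi\nu_n<0$ make a negative contribution to the dissipation $\av{\Gamma p\cdot v}$. The issue in Q1 is whether they can outweigh the others.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d=1$, $V(q)=\Omega_0^2(1-\cos q)$ and $h\Omega_0>\pi$. For all sufficiently small $\Gamma=\gamma\ge0$, no function $g$ satisfies \eqref{eq:fit}.
\end{proposition}

\begin{proof}
First let $\gamma=0$, and consider the even solution with $x(0)=(q_0,0)$, $0<q_0<\pi$. Its variational equation has the even solution $\partial q/\partial q_0$ and the odd solution $p/\dot p(0)$. The Jacobian $M'(q_0,0)$ is therefore diagonal, and
\[
\det M'(q_0,0)=\frac{\partial q(a)}{\partial q_0}\,\frac{\sin q(a)}{\sin q_0}
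=-\frac1{\sin q_0}\,\frac{\partial}{\partial q_0}\cos q(a).
\]
The quarter period tends to $\pi/(2\Omega_0)<a$ as $q_0\to0$, and to infinity as $q_0\to\pi$. So $q(a)=0$ for some $q_0=q_*\in(0,\pi)$. The analytic function $q_0\mapsto\cos q(a)$ equals $1$ at $0$ and at $q_*$, and it equals $-1$ at $\pi$. Its derivative thus takes both signs on $(0,q_*)$.

Hence $\det M'$ takes both signs, and this persists for small $\gamma>0$. A continuous injection of the plane has constant local degree, so $M$ is not injective. But under \eqref{eq:fit}, two arcs with the same midpoint $z$ would both start at $z-ag(z)$, and would coincide.
\end{proof}

\section{Learning damped systems}\label{sec:damped}

In this section $\Gamma$ is positive definite. We first prove an inequality that controls the aliased frequencies. We then use it to correct $E$ into a Lyapunov function. Finally, we treat trajectories that are not known in advance to be bounded.

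\begin{definition}[Nyquist condition]
The step $h$ satisfies the Nyquist condition for \eqref{eq:true} if
\begin{equation}\label{eq:nyq}
h\Omega<\pi,\qquad\text{where}\quad \Omega^2=\sup_q\big|\Gamma^{1/2}\,\nabla^2V(q)\,\Gamma^{-1/2}\big| .
\end{equation}
\end{definition}

The norm of a symmetric matrix is its spectral radius, so $\Omega_0\le\Omega\le\operatorname{cond}(\Gamma)^{1/4}\Omega_0$. In particular $\Omega=\Omega_0$ when $\Gamma=\gamma I$.

\begin{theorem}[No spurious limit cycles]\label{thm:main}
Let $\Gamma$ be positive definite and assume \eqref{eq:nyq}.
\begin{enumerate}
\item[(i)] The learned field $g$ has the same equilibria as $f$. There is a smooth function $W$ on $\R^{2d}$ with $W=H$ at the equilibria and $\nabla W\cdot g<0$ at all other points.
\item[(ii)] The learned system has no nonconstant periodic orbit, homoclinic loop or heteroclinic cycle. Each bounded forward trajectory approaches the set of equilibria.
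\item[(iii)] If $V$ is bounded below, then $f(z(s))\to0$ as $s\to\infty$ on every learned trajectory. If $V(q)\to\infty$ as $|q|\to\infty$, every forward trajectory is bounded.
\end{enumerate}
\end{theorem}

For example, every trajectory learned from a damped pendulum converges to an equilibrium, provided there are more than two samples per period of the small undamped oscillations.

Rescaling time and $p$ preserves the form of \eqref{eq:true} and \eqref{eq:fit}, as well as the number $h\Omega$. For the proof we may therefore assume
\[
h=\pi,\qquad a=\pi/2,\qquad \Omega<1 .
\]
Write $(u,w)=\av{\Gamma u\cdot w}$ and $\|u\|^2=(u,u)$. By \eqref{eq:jacobi} and \eqref{eq:nyq}, learned trajectories satisfy
\begin{equation}\label{eq:iqc}
\|Dp\|\le\|p\|,\qquad \|Dv\|\le\|v\| .
\end{equation}

\subsection{An inequality for the two velocities}

Let $\mathcal X=H^2((-a,a);\R^d)$, and let $I\subseteq\R$ be an interval. We call a path $p\in H^1(I;\mathcal X)$ \emph{admissible} if it satisfies the first equation of \eqref{eq:adm}. The other two equations then define $v$. Admissible paths form a linear space that does not depend on $V$. For each of them, set
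\[
\mathcal F=a\,(p,v)+\frac{\pi a^2}8\big(\|Dv\|^2-\|v\|^2\big)+\frac3{25}\|Dp\|^2-\frac18\|p\|^2 .
\]
On a learned trajectory, \eqref{eq:iqc} and Lemma~\ref{lem:energy} give
\begin{equation}\label{eq:Fup}
\mathcal F\le-a\,\frac{dE}{ds}-\frac1{200}\|p\|^2 .
\end{equation}

\begin{lemma}\label{lem:freq}
Every admissible path on $\R$ satisfies $\int_\R\mathcal F\,ds\ge0$.
\end{lemma}

The proof reduces to an inequality for sequences, which involves the even function
\[
\mu(\nu)=\frac{\tan(\pi\nu/2)}{\nu}+\frac\pi8\tan^2(\pi\nu/2)\,\big(\nu^2-\nu^{-2}\big).
\]
The constant $\pi/8$ is the only one for which the poles of the two terms cancel at the Nyquist frequency $\nu=1$.

\begin{lemma}\label{lem:seq}
Let $0<\nu<1$ and $\nu_n=\nu+2n$. If square-summable sequences $(p_n)$ and $(r_n)$ satisfy
\begin{equation}\label{eq:slave}
|p_n|\le\frac{\nu}{|\nu_n|}\,|p_0|+\frac{|r_0|+|r_n|}{\nu_n^2}\qquad(n\ne0),
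\end{equation}
then
\[
\sum_n\Big(\mu(\nu_n)-\frac18\Big)|p_n|^2+\frac3{25}\sum_n|r_n|^2\ge0 .
\]
\end{lemma}

Lemma~\ref{lem:seq} is proved in the Appendix.

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
In an orthonormal eigenbasis of $\Gamma$, the form $\mathcal F$ is a sum of scalar forms with positive weights. We may thus take $d=1$ and $D=\partial_t^2+\gamma\partial_t$, and drop the weight. Take the Fourier transform in $s$. By Plancherel's theorem and conjugation symmetry, it suffices to show that the Hermitian form $\mathcal F$ is nonnegative when $\xi>0$ and
\[
i\xi\bar p=\av{\dot p},\qquad \dot v=i\xi p,\qquad \bar v=\av p .
\]
The last two equations give $i\xi\bar v=\av{\dot v}$. So \eqref{eq:alias} applies to both $p$ and $v$, with $0<\nu<1$ and $\nu_n=\nu+2n$. Put $w=\dot p+\gamma p$. Then
\[
v_n=\frac{\xi}{\nu_n}\,p_n,\qquad w_n=(i\nu_n+\gamma)p_n,\qquad Dv=i\xi w .
\]
Since $a\xi=\tan(a\nu_n)$, the first two terms of $\mathcal F$ equal
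\[
\sum_n\Big(\frac{a\xi}{\nu_n}+\frac\pi8(a\xi)^2\big(\nu_n^2+\gamma^2-\nu_n^{-2}\big)\Big)|p_n|^2
\ \ge\ \sum_n\mu(\nu_n)|p_n|^2 .
\]

Let $r_n$ be the coefficients of $Dp=\dot w$. The function $w$ need not satisfy the boundary condition, and integration by parts gives
\[
r_n=i\nu_nw_n+(-1)^n\beta,\qquad \beta=\frac1\pi\big[we^{-i\nu t}\big]_{-a}^a .
\]
Eliminating $\beta$ yields $|\nu_nw_n|\le\nu|w_0|+|r_0|+|r_n|$. For $n\ne0$, the number $|i\nu_n+\gamma|$ is at least as large as both $|i\nu+\gamma|$ and $|\nu_n|$. Dividing by $|\nu_n|\,|i\nu_n+\gamma|$ therefore gives \eqref{eq:slave}, whatever the value of $\gamma$. Lemma~\ref{lem:seq} completes the proof.
\end{proof}

\subsection{The Lyapunov function}

For $u\in\mathcal X$, define
\[
\Psi(u)=\inf\Big\{\int_0^\infty\mathcal F\,ds:\ p\text{ admissible on }[0,\infty),\ p|_{s=0}=u\Big\}.
\]

\begin{lemma}\label{lem:storage}
$\Psi$ is a bounded quadratic form on $\mathcal X$, independent of $V$. Along every smooth admissible path, $\frac d{ds}\Psi(p)\ge-\mathcal F$.
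\end{lemma}

\begin{proof}
Direct substitution shows that the paths
\[
p^+=e^{-s}\Big(u+s(1-t)\big(\av{\dot u}+\bar u\big)\Big),\qquad
p^-=e^{s}\Big(u+s(1+t)\big(\av{\dot u}-\bar u\big)\Big)
\]
are admissible on $s\ge0$ and $s\le0$, respectively. For each of them, $\int|\mathcal F|\,ds\le C\|u\|_{\mathcal X}^2$. The first gives an upper bound for $\Psi(u)$. Joining the second to any competitor and applying Lemma~\ref{lem:freq} gives a lower bound. Thus $|\Psi(u)|\le C\|u\|_{\mathcal X}^2$.

The map $(p_1,p_2)\mapsto(p_1+p_2,p_1-p_2)$ takes the pairs of competitors for $(u_1,u_2)$ bijectively to those for $(u_1+u_2,u_1-u_2)$. Taking infima in the parallelogram law for $\int\mathcal F\,ds$ gives the parallelogram law for $\Psi$. Together with the bound, this shows that $\Psi$ is a bounded quadratic form.

Finally, concatenating paths gives $\Psi(p(s_1))\le\int_{s_1}^{s_2}\mathcal F\,ds+\Psi(p(s_2))$ for $s_1<s_2$. Divide by $s_2-s_1$ and let $s_2\to s_1$.
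\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Set $W(z)=E(z)-\Psi(p)/a$. This function is smooth. By \eqref{eq:Fup} and Lemma~\ref{lem:storage},
\begin{equation}\label{eq:decay}
\nabla W\cdot g\le-\frac1{100\pi}\av{\Gamma p\cdot p}.
\end{equation}
If $f(z)=0$, the arc is constant, so $g(z)=0$ and $W(z)=H(z)$. If $f(z)\ne0$, the arc is not constant, so the right side of \eqref{eq:decay} is negative and $g(z)\ne0$. This proves (i). Part (ii) follows from the strict decrease of $W$ and LaSalle's invariance principle.
\end{proof}

\subsection{Global convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Assume without loss of generality that $V\ge0$. We first show that $W\ge0$, by changing the potential far away.

Fix $z$. Let $\eta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
\[
\rho(q)=\eta(\varepsilon\log|q|),\qquad V_\infty(q)=\tfrac14|q|^2,\qquad \tilde V=\rho V+(1-\rho)V_\infty\ge0 .
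\]
For $|q|\ge1$ we have $|V-V_\infty|\le C|q|^2$ and $|\nabla(V-V_\infty)|\le C|q|$, while $|\nabla^k\rho|\le C\varepsilon|q|^{-k}$ for $k=1,2$. Hence
\[
\nabla^2\tilde V=\rho\,\nabla^2V+\tfrac12(1-\rho)I+O(\varepsilon)
\]
uniformly. For small $\varepsilon$, the potential $\tilde V$ satisfies \eqref{eq:nyq} and agrees with $V$ near the arc with midpoint $z$. Since $\Psi$ does not depend on the potential, $\tilde W(z)=W(z)$.

The system with potential $V_\infty$ is linear, with a Hurwitz matrix $A$. Its learned field is linear with the Hurwitz matrix $a^{-1}\tanh(aA)$. As $\nabla\tilde V-\nabla V_\infty$ is bounded, \eqref{eq:fixed} shows that $\tilde g$ differs from this linear field by a bounded function. The forward trajectory of $\tilde g$ from $z$ is therefore bounded. By (ii) it accumulates at an equilibrium, where $\tilde W=\tilde V\ge0$. Thus $W(z)=\tilde W(z)\ge0$.

Now \eqref{eq:decay} gives $\int_0^\infty\|p\|^2ds<\infty$ on every learned trajectory. The linear equation \eqref{eq:jacobi} has bounded coefficients, so $\|p\|_{\mathcal X}\le C\|p\|$. By Lemma~\ref{lem:exist} and \eqref{eq:g}, $\|\partial_sp\|\le C|g(z)|\le C\|p\|$. Hence $\|p\|^2$ and its derivative are both integrable, and $\|p\|\to0$.

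Along the arc, $|f(x(t))|=|\dot x(t)|\le C\|p\|$ and $|z-x(t)|\le C\|p\|$. It follows that $f(z(s))\to0$. Also, $\av{V(q)}\le W+C\|p\|^2$ stays bounded. If $V$ tends to infinity, this bounds the arc, and hence $z(s)$.
\end{proof}

\begin{remark}[Inexact fits]
For any candidate field $g_\theta$, the residual in \eqref{eq:fit} equals $h(g-g_\theta)$ at the midpoint. If the residual is small enough on a compact set without equilibria, then $W$ decreases along $g_\theta$ there as well. Under \eqref{eq:nyq}, a limit cycle of a trained model therefore indicates an error of fit or of data coverage.
\end{remark}

\section{Learning conservative systems}

This section treats $\Gamma=0$. The learned system is Hamiltonian by Lemma~\ref{lem:energy}, and we compare its energy with the true one.

\begin{theorem}[Exact energy landscape]\label{thm:cons}
Let $\Gamma=0$ and $h\Omega_0<\pi$. There is a smooth diffeomorphism $\chi$ of $\R^{2d}$ that fixes every equilibrium and satisfies $E\circ\chi=H$. If $d=1$, then $\chi$ maps the oriented orbits of $f$ onto those of $g$.
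\end{theorem}

No nondegeneracy is assumed. For $d=1$, degenerate equilibria and separatrix connections all survive learning.

\begin{proof}
Call the given step $h_0$, and let $h$ vary in $[0,h_0]$. The diffeomorphisms $M_h$ depend smoothly on $h$, with $M_0=\mathrm{id}$. After the substitution $t=h\tau$, the functions $E_h$ and $g_h=\av{f(x)}$ are seen to be smooth in $(h,z)$, with $E_0=H$. The contraction \eqref{eq:fixed} is uniform in $h$, so the $g_h$ are uniformly Lipschitz.

We recall the Hamilton--Jacobi equation \cite[Section~VI.5]{HLW}. Differentiate
\[
hE_h=\int_{-a}^a\big(V-\tfrac12|p|^2\big)dt+\bar p\cdot\big(q(a)-q(-a)\big)
\]
in $a$ at fixed $z$. The total derivatives of $q(\pm a)$ are $\pm\Delta$ for some $\Delta$, so $\partial_aq=\pm(\Delta-p)$ at $t=\pm a$. The integral contributes $2H(x)-2\bar p\cdot\Delta$, where $H(x)$ is the constant energy of the arc. The last term contributes $2\bar p\cdot\Delta$. Thus $\partial_h(hE_h)=H(x)$, that is,
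\begin{equation}\label{eq:HJ}
\partial_hE_h=\Big\langle p\cdot\frac{p-\bar p}h\Big\rangle .
\end{equation}

Next we show that $p$ is divisible by $g_h$. Let $u$ solve $\ddot u=-\nabla^2V(q)u$, and put $r=u-\av u-t\av{\dot u}$. Both $r$ and $\dot r$ have mean zero, so Poincar\'e's inequality gives
\[
\|r\|_2\le\frac h\pi\|\dot r\|_2\le\frac{h^2}{\pi^2}\|\ddot u\|_2\le\Big(\frac{h\Omega_0}\pi\Big)^2\|u\|_2 .
\]
Hence $\|u\|_2+\|\dot u\|_2\le C(|\av u|+|\av{\dot u}|)$. By Gronwall's inequality, the linear map $(u(0),\dot u(0))\mapsto(\av u,\av{\dot u})$ has a uniformly bounded inverse. This map is smooth in $(h,z)$ and is the identity at $h=0$. Taking $u=p$, we obtain
\[
(p,\dot p)(h\tau)=\Lambda(\tau,h,z)\,g_h(z),\qquad |\tau|\le\tfrac12,
\]
with a smooth bounded matrix $\Lambda$.

The quotient $(p-\bar p)/h$ is smooth and bounded by $\max|\dot p|$. So \eqref{eq:HJ} has the form $\partial_hE_h=g_h\cdot Y_h$, with $Y_h$ smooth and $|Y_h|\le C|g_h|$. Since $g_h=J\nabla E_h$, this reads
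\[
\partial_hE_h+\nabla E_h\cdot JY_h=0 .
\]
The field $JY_h$ grows at most linearly and vanishes at the equilibria. Its flow $\chi_h$, with $\chi_0=\mathrm{id}$, exists on $[0,h_0]$, fixes the equilibria, and satisfies $E_h\circ\chi_h=H$. Take $\chi=\chi_{h_0}$.

For $d=1$, the identity $B^{-1}JB^{-\mathsf T}=J/\det B$ gives $(\chi')^{-1}\,g\circ\chi=f/\det\chi'$, and $\det\chi'>0$.
\end{proof}

\section{A spurious limit cycle}

This section shows that $\Omega$ cannot be replaced by $\Omega_0$ in Theorem~\ref{thm:main}, even if $\pi$ is replaced by a smaller constant. The example consists of a weakly damped oscillator whose second harmonic drives a strongly damped mass. A vibration absorber attached to that mass removes the principal term of the expansion \eqref{eq:alias}, and only the aliases remain.

\begin{theorem}\label{thm:cycle}
For every sufficiently small $h>0$, there are a smooth potential on $\R^3$ with $\frac12I\le\nabla^2V\le5I$ and a positive definite diagonal $\Gamma$ for which the learned system has an isolated nonconstant periodic orbit.
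\end{theorem}

Every solution of the true system converges to its unique equilibrium.

\begin{proof}
\emph{The system.} Set
\[
\omega=\frac{\tan a}a,\qquad \sigma=\frac{\arctan(2\tan a)}a,\qquad \delta=2-\sigma .
\]
For small $h$ we have $0<\delta<\sigma$, and $\sigma\to2$ as $h\to0$. Near the origin, let
\[
V=\tfrac12q_1^2+\tfrac12q_2^2+q_2q_3+\tfrac12\sigma^2q_3^2-q_1^2q_2,\qquad \Gamma=\operatorname{diag}(\varepsilon,1,\varepsilon).
\]
The eigenvalues of $\nabla^2V(0)$ tend to $1$ and $(5\pm\sqrt{13})/2$. Cutting off the cubic term at a sufficiently small scale gives the stated Hessian bounds on $\R^3$. By Lemma~\ref{lem:exist} and the implicit function theorem, the learned field is smooth in $(z,\varepsilon)$, for either sign of $\varepsilon$.

At $\varepsilon=0$, the response of $q_2$ to a force $e^{i\nu t}$ in the linear $(q_2,q_3)$ subsystem is $G(\nu)e^{i\nu t}$, where
\[
G(\nu)=\frac{\sigma^2-\nu^2}{(1-\nu^2+i\nu)(\sigma^2-\nu^2)-1}.
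\]
The denominator has no real zero, and the energy of the subsystem does not increase. Its eigenvalues therefore have negative real part. Note that $G(\sigma)=0$.

\emph{A branch of periodic orbits.} An eigenvalue $\lambda$ at the origin is learned as $a^{-1}\tanh(a\lambda)$. The pair $\lambda=-\varepsilon/2\pm i\sqrt{1-\varepsilon^2/4}$ gives a simple pair that crosses the imaginary axis transversally at $\pm i\omega$. The other four eigenvalues stay in the open left half-plane.

Under these conditions, Hopf's theorem \cite{MM} gives a branch of periodic solutions that is smooth in an amplitude $r$ and tangent at $r=0$ to the critical linear mode. Their parameters $\varepsilon_r$ and frequencies $\omega_r$ satisfy $\varepsilon_0=0$ and $\omega_0=\omega$. The part $r>0$ of the branch contains all small periodic orbits for small $\varepsilon$. It remains to find the sign of $\varepsilon_r$.

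With $\theta=\omega_rs$, the corresponding arcs are $2\pi$-periodic in $\theta$ and have smooth expansions
\[
q_1=r\cos(\theta+t)+O(r^2),\qquad (q_2,q_3)=r^2(\zeta_2,\zeta_3)(\theta,t)+O(r^3).
\]
The terms of order $r^2$ in \eqref{eq:true} give
\[
\ddot\zeta_2+\dot\zeta_2+\zeta_2+\zeta_3=\cos^2(\theta+t),\qquad
\ddot\zeta_3+\zeta_2+\sigma^2\zeta_3=0 .
\]
By \eqref{eq:g}, each of $u=\zeta_j$ and $u=\dot\zeta_j$ satisfies $\omega\,\partial_\theta\bar u=\av{\dot u}$. Hence \eqref{eq:alias}, with $\xi=k\omega$, applies to the coefficient of $e^{ik\theta}$ and to its first $t$-derivative.

These coefficients vanish unless $k\in\{0,\pm2\}$, because the subsystem has no imaginary eigenvalue. For $k=2$ the frequencies are $\nu_n=\sigma+n\pi/a$, and the force is $\frac14e^{2it}$. So the coefficient of $e^{2i\theta+i\nu_nt}$ in $\zeta_2$ is
\[
c_n=G(\nu_n)\,\frac{\sin\big(a(2-\nu_n)\big)}{4a(2-\nu_n)},\qquad\text{and }c_0=0 .
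\]
By Lemma~\ref{lem:energy}, $\av{\Gamma p\cdot v}$ has mean zero over a period. The harmonic $k=0$ contributes nothing to $v$, and $k=\pm2$ contribute equally. Therefore
\begin{equation}\label{eq:balance}
0=\varepsilon_r\Big(\frac\omega2r^2+O(r^3)\Big)+S\,r^4+O(r^5),
\end{equation}
where
\[
S=4\omega\sum_n\nu_n|c_n|^2=\frac{\omega\sin^2(a\delta)}{4a^2}\sum_{n\ne0}\frac{\nu_n|G(\nu_n)|^2}{(2-\nu_n)^2}.
\]

\emph{The sign of $S$.} The function $|G|$ is even. Moreover, $\nu^3|G(\nu)|^2=\nu^{-1}+O(\nu^{-3})$ is a convergent series in $1/\nu$, uniformly for $\sigma$ near $2$. It is therefore decreasing beyond a point that does not depend on $h$.

Let $n\ge1$ and $N=n\pi/a$. The term of index $n$ in $S$ is positive, and the term of index $-n$ is negative. For small $h$, the ratio of their absolute values is
\[
\frac{(N+\sigma)|G(N+\sigma)|^2}{(N-\sigma)|G(N-\sigma)|^2}\cdot\frac{(N+\delta)^2}{(N-\delta)^2}
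\le\Big(\frac{N-\sigma}{N+\sigma}\cdot\frac{N+\delta}{N-\delta}\Big)^2<1 .
\]
Thus $S<0$, and \eqref{eq:balance} gives $\varepsilon_r=2|S|r^2/\omega+O(r^3)$. For small $r>0$, the number $\varepsilon_r$ is positive, so $\Gamma$ is positive definite. It is also strictly increasing in $r$, so the periodic orbit is isolated.
\end{proof}

The system in the proof depends on $h$. It must do so, since any fixed system satisfies \eqref{eq:nyq} once $h$ is small enough.

\section{Conclusion}

For mechanical systems with scalar friction, the recommendation of the implicit midpoint rule in \cite{LT} has a global nonlinear justification. The sampling rate needed to resolve the fastest linear oscillation already excludes limit cycles in the learned system, however weak the friction is. Without friction, the same rate recovers the energy landscape exactly, up to coordinates.

This does not follow from the shape of the stability region alone. With anisotropic friction, the same rule can learn a limit cycle from finely sampled data, although the damping of every linear mode at the equilibrium has the correct sign. We have not determined whether the exponent $1/4$ in the sufficient condition $h\Omega_0\operatorname{cond}(\Gamma)^{1/4}<\pi$ is optimal. Fitting with several midpoint steps per sample is also not covered.

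\section{Appendix}

\subsection{Bounds on $\mu$}

We claim that $\mu$ extends continuously to $\nu=1$ and has the following properties.
\begin{enumerate}
\item[(a)] $\mu$ decreases on $(0,3/2]$, with $\mu(2/3)>0.47$, $\mu(1)=1/\pi$, $\mu(4/3)>1/8$ and $\mu(3/2)>0$.
\item[(b)] $\mu(\nu)\ge-2/(9\pi)$ for $0<\nu<2$.
\item[(c)] $\mu(\nu)\ge-2/\big(\pi(\nu^4-1)\big)$ for $\nu>1$, wherever $\mu$ is defined.
\end{enumerate}
Property (c) follows by minimizing the definition of $\mu$ over the value of the tangent.

For (a) and (b), put $y=\nu^2<4$. The partial fraction expansion
\[
\nu\cot\frac{\pi\nu}2=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac y{4k^2-y}
\]
vanishes at $y=1$. Subtracting its value there gives $\nu\cot(\pi\nu/2)=(1-y)\psi(y)$, where
\[
\psi(y)=\sum_{k\ge1}\frac{e_k}{4k^2-y},\qquad e_k=\frac{16k^2}{\pi(4k^2-1)}>0 .
\]
Expanding the cotangent at $\nu=1$ gives $\psi(1)=\pi/4$ and $\psi'(1)=\pi/16$. Let
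\[
j(y)=\frac{\psi(y)-\psi(1)}{y-1}=\sum_{k\ge1}\frac{e_k}{(4k^2-1)(4k^2-y)} .
\]
Both $\psi$ and $j$ are positive and increasing, and $j\le\psi/3$. Furthermore,
\[
\mu(\nu)=\frac{(1-y)\psi(y)+\frac\pi8(y^2-1)}{(1-y)^2\psi(y)^2}=\frac{\pi/8-j(y)}{\psi(y)^2}.
\]
So $\mu$ decreases as long as it is positive, it cannot become positive again on $(0,2)$, and $\mu(1)=1/\pi$. Part (a) follows from the values
\[
\mu(\tfrac23)=\frac{3\sqrt3}2-\frac{65\pi}{96}>0.47,\qquad
\mu(\tfrac43)=\frac{175\pi}{384}-\frac{3\sqrt3}4>0.13,\qquad
\mu(\tfrac32)=\frac{65\pi}{288}-\frac23>0.04 .
\]
Finally, $\mu\ge\frac\pi8\psi^{-2}-\frac13\psi^{-1}\ge-\frac2{9\pi}$, which is (b).

\subsection{Proof of Lemma~\ref{lem:seq}}

Put $\alpha=\mu(\nu)-\frac18>0$ and $b_n=\max\{0,\frac18-\mu(\nu_n)\}$ for $n\ne0$. It suffices to prove
\begin{equation}\label{eq:goal}
\sum_{n\ne0}b_n|p_n|^2\le\alpha|p_0|^2+\frac3{25}\sum_n|r_n|^2 .
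\end{equation}
Define
\[
A_1=\sum_{n\ne0}\frac{b_n\nu^2}{\nu_n^2},\qquad A_2=\sum_{n\ne0}\frac{b_n}{\nu_n^4},\qquad A_3=\max_{n\ne0}\frac{b_n}{\nu_n^4}.
\]
By \eqref{eq:slave} and Minkowski's inequality, the square root of the left side of \eqref{eq:goal} is at most
\[
\sqrt{A_1}\,|p_0|+\sqrt{A_2}\,|r_0|+\sqrt{A_3}\,\Big(\sum_{n\ne0}|r_n|^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:goal} holds if
\[
\Theta:=\frac{A_1}\alpha+\frac{25}3\,(A_2+A_3)\le1 .
\]

For $n\ge1$, both terms of $\mu(\nu_n)$ are positive, so $b_n\le\frac18$. For $n\le-2$ we have $|\nu_n|>3$, and (c) gives $b_n\le\frac18+\frac1{40\pi}<\frac2{15}$. In increasing order, the numbers $|\nu_n|$ with $n\ne0,-1$ exceed $2,3,4,\dots$. Since $\sum_{k\ge2}k^{-2}<\frac23$ and $\sum_{k\ge2}k^{-4}<\frac1{12}$, these indices contribute at most $\frac4{45}\nu^2$ to $A_1$ and at most $\frac1{90}$ to $A_2$. It remains to account for $n=-1$, where $|\nu_{-1}|=2-\nu$.

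\paragraph{The case $\nu\ge2/3$.}
By (a), $b_{-1}=0$ and $\alpha\ge\frac1\pi-\frac18>0.19$. Since $A_3\le A_2$,
\[
\Theta\le\frac{4/45}{0.19}+\frac{25}3\cdot\frac2{90}<0.66 .
\]

\paragraph{The case $\nu<2/3$.}
By (a), $\alpha>\frac13$. If $\nu\ge\frac12$, then $\frac43<|\nu_{-1}|\le\frac32$, and (a) gives $b_{-1}\le\frac18$. If $\nu<\frac12$, then $|\nu_{-1}|>\frac32$, and (b) gives $b_{-1}\le\frac18+\frac2{9\pi}<\frac15$. In both ranges,
\[
\frac{b_{-1}\nu^2}{\nu_{-1}^2}\le\frac1{32},\qquad
\frac{b_{-1}}{\nu_{-1}^4}\le\max\Big\{\frac{81}{2048},\frac{16}{405}\Big\}<\frac1{25}.
\]
Therefore
\[
\Theta\le3\Big(\frac1{32}+\frac{16}{405}\Big)+\frac{25}3\Big(\frac2{25}+\frac1{90}\Big)<0.98 .
\]
This proves \eqref{eq:goal} in both cases. \qed

\end{document}
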